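# Updating Distributions over Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Fraassen showed that conditioning is the only way of updating a single probability measure on an event that does not depend on how the worlds are described. Grove and Halpern showed that this argument fails for sets of measures. We study the other common extension of the single-measure model, in which measures carry additive weights. It covers both second-order probabilities and agents who update at random. We work on finite spaces, with measurable update rules that never increase weight, and impose the analogues of Grove and Halpern's five structural postulates. No continuity is assumed. We show that every such rule that ever discards weight on possible evidence is a neutral model of population genetics: it runs a Ξ-Fleming–Viot process, culling the refuted worlds and discounting at constant rates, until those worlds are extinct. Conversely, all such models satisfy the postulates. The same classification holds for rules that never discard weight, provided that true evidence never lowers the expected log score. Without this proviso, we prove a sharp bound for these rules: after observing $B$, the variance of the updated probability of $A$ is at most $(1-P(B))P(A|B)(1-P(A|B))$.

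## 1 INTRODUCTION

An agent who is unwilling to commit to one probability measure has two familiar options. She can keep a set of measures, or she can put a distribution on the measures [Gaifman 1986]. In the second case, the usual way to update on an event $B$ is to condition each measure $P$ and multiply its weight by $P(B)$. Distributions over measures also arise for a different reason: an agent who updates by sampling, or simply makes errors, turns a single prior into a random posterior. Which update rules are reasonable in this setting?

For single measures, van Fraassen [1987] gave a short answer. If the evidence must receive probability 1, and the result must not depend on how finely the worlds are described, then the rule is conditioning. Grove and Halpern [1998] examined this argument for sets of measures. They added three structural postulates, the most important being that the order of the evidence should not matter. Even then they needed a strong sixth postulate to reduce the possibilities to conditioning and *constraining*, which keeps only the measures that were already certain of $B$. They closed by calling for a study of the alternatives, including rules that favor the measures under which the evidence was likely.

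Weights are a natural way to express such a preference, and the five structural postulates carry over to them if unions are replaced by sums. One might expect the only new freedom to lie in how the weights change. The following example shows otherwise.

**Example 1.1:** An agent with measure $P$ learns $B$, where $0<P(B)<1$. She draws $N$ worlds independently from $P$ and replaces $P$ by their empirical distribution. She repeats this until her measure gives $B$ probability 1 or 0. In the first case she adopts the measure, and in the second it is discarded.

Merging worlds commutes with sampling, so this rule is representation independent. If she stops for $B$ and then continues for $C$, she runs the same Markov chain that she would have run for $B\cap C$, so order does not matter. Each step preserves expectations, so she succeeds with probability $P(B)$, and her average output given success is $P(\cdot|B)$. The rule therefore makes the same first-order predictions as Bayes' rule, although it never conditions anything. ∎

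The chain in this example is the Wright–Fisher model of genetic drift, with worlds as genetic types. Our main result is that this is no accident. We define a family of *evolution rules* with three parameters: a rate $a$ at which refuted worlds are culled, a rate $\kappa$ at which weight is discounted, and a measure $\Xi$ describing neutral resampling. On finite spaces, and for measurable rules that never increase weight, we prove the following.

- Every evolution rule satisfies the five postulates. Every rule that satisfies them and discards some weight on some possible observation is an evolution rule.
- A rule that satisfies the postulates and never discards weight is an evolution rule if and only if true evidence never lowers its expected log score. These rules correspond one-to-one to the measures satisfying a single integral inequality.
- Every rule that satisfies the postulates and never discards weight returns a mixture in which the exact conditional $P(\cdot|B)$ has expected share at least $P(B)$. This bound, and the resulting bound on the variance, are sharp.

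We know of no earlier classification of random or second-order update rules under these postulates. Three lines of work are related.

- Gilboa and Schmeidler [1993] update sets of measures by maximum likelihood, and Voorbraak [1999] defends constraining. Halpern and Leung [2012] attach weights to measures, combine them by suprema, and observe that likelihood updating is order independent. Bissiri, Holmes, and Walker [2016] and Cripps [2018] derive generalized forms of Bayes' rule from order independence. In all of this work, a single prior has a single posterior.
- The processes that we obtain are known in population genetics. Their genealogies were classified by Möhle and Sagitov [2001] and Schweinsberg [2000], and the processes were constructed by Bertoin and Le Gall [2003] and Birkner et al. [2009]. That theory starts from dynamics indexed by time. An update rule has no time parameter, and its composition law depends on the random probability that the first update gives to the second observation. We have to derive the dynamics, the culling, and the stopping rule.
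- Reali and Griffiths [2010] show that a particular chain of Bayesian learners follows the Wright–Fisher model. Our result goes in the other direction, from postulates to the model.

Section 2 defines update functions and evolution rules, and Section 3 gives the postulates. Section 4 states the results and outlines the proof, and Section 5 discusses what remains open. The longer proofs are in the appendix.

## 2 UPDATE FUNCTIONS

For a finite set $W$, let $\Delta(W)$ be the set of probability measures on $W$. An *update function* assigns to each finite $W$, each finite Borel measure $X$ on $\Delta(W)$, and each $B\subseteq W$ a finite Borel measure $Upd(X,B)$ on $\Delta(W)$. We write $Upd(P,B)$ when $X$ is the point mass $\delta_P$. We require that $P\mapsto Upd(P,B)$ be a Borel kernel of total weight at most 1, and that $Upd(P,B)=0$ if $P(B)=0$.

The zero measure plays the role of Grove and Halpern's empty set. For a second-order probability, the weights can be renormalized at the end. For a randomizing agent, missing weight is the probability of failing to return an answer. We call $Upd$ *total* if $Upd(P,B)$ has weight 1 whenever $P(B)>0$.

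Here are some examples, each extended to general $X$ by integration.

- *Tempered conditioning* is $Upd(P,B)=P(B)^\kappa\,\delta_{P(\cdot|B)}$, where $\kappa\ge0$. The case $\kappa=0$ is measure-by-measure conditioning, and $\kappa=1$ is Bayes' rule for second-order probabilities.
- *Constraining* returns $\delta_P$ if $P(B)=1$, and 0 otherwise.
- *One-step sampling* returns $\delta_P$ if $P(B)=1$. If $0<P(B)<1$, it returns the law of the empirical distribution of $N$ draws from $P(\cdot|B)$.

To define evolution rules, we need a general form of resampling. Let
$$\mathcal S=\Big\{s=(s_1,s_2,\dots): s_1\ge s_2\ge\dots\ge0,\ \sum_{i\ge1} s_i\le1\Big\},$$
which is compact in the product topology. Put $s_0=1-\sum_{i\ge1}s_i$ and $q(s)=\sum_{i\ge1}s_i^2$. Let $R_s(P)$ be the law of
$$s_0P+\sum_{i\ge1}s_i\delta_{x_i},$$
where the $x_i$ are independent draws from $P$. This random measure has mean $P$, and its value on an event $A$ has variance $q(s)P(A)(1-P(A))$. Since $\sum_{i>k}s_i^2\le1/k$, truncating the sum shows that $q(s)$ and $R_s(P)$ are continuous in $(s,P)$. As usual, we also regard kernels as operators on functions.

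For a nonempty event $B$, let
$$T=T_B=\{y\in[0,1]^B:|y|\le1\},\qquad F=\{y\in T:|y|=1\}=\Delta(B),$$
where $|y|=\sum_x y_x$. We identify $T$ with $\Delta(B\cup\{*\})$, where $*$ stands for the refuted worlds. Thus $R_s$ acts on $T$. For $f\in C^3(T)$ define
$$A_sf=\frac{R_sf-f}{q(s)}\quad(s\ne0),\qquad A_0f=\frac12\sum_{x,x'\in B}y_x(1_{x=x'}-y_{x'})\,\partial_x\partial_{x'}f .$$
Given $a\ge0$ and a finite measure $\Xi$ on $\mathcal S$, put
$$Lf=\int A_sf\;\Xi(ds),\qquad Gf=a\,y\cdot\nabla f+Lf .$$
The operator $L$ generates the Ξ-Fleming–Viot process. It applies $R_s$ at rate $\Xi(ds)/q(s)$, and an atom of $\Xi$ at 0 adds a Wright–Fisher diffusion. The term $a\,y\cdot\nabla$ removes mass from $*$ and distributes it proportionally over $B$.

An *evolution* from $y$ is a càdlàg process $Y$ in $T$, started at $y$ and stopped at $\tau=\inf\{t:Y_t\in F\}$, such that
$$f(Y_t)-\int_0^{t\wedge\tau}Gf(Y_v)\,dv$$
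is a martingale for every $f\in C^3(T)$. Its coordinates are bounded submartingales, so $Y_\tau$ is defined, as a limit, even when $\tau=\infty$.

**Proposition 2.1:** *From each $y$ there is an evolution. Its law is unique and depends measurably on $y$. On $\{\tau=\infty\}$, the limit $Y_\tau$ is 0 if $a>0$, and is a vertex of $T$ if $\Xi\ne0$.*

**Proof:** See the appendix. ∎

**Definition 2.2:** Let $a,\kappa\ge0$ and $\Xi$ be not all zero. The *evolution rule* $Upd_{a,\kappa,\Xi}$ is given by
$$\int\varphi\;dUpd_{a,\kappa,\Xi}(P,B)=E\big[e^{-\kappa\tau}\varphi(Y_\tau);\,Y_\tau\in F\big],$$
where $Y$ is the evolution from $(P(x))_{x\in B}$, and $e^{-0\cdot\infty}=1$. It is extended to general $X$ by integration. ∎

Multiplying all three parameters by a positive constant only changes the unit of time. Tempered conditioning is $Upd_{1,\kappa,0}$, and constraining is $Upd_{0,1,0}$. Example 1.1 has $a=\kappa=0$, with $\Xi$ concentrated at $(1/N,\dots,1/N,0,\dots)$.

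## 3 THE POSTULATES

The first five postulates are those of Grove and Halpern, with the same numbering. The first two go back to van Fraassen.

P1. $Upd(X,B)$ is concentrated on $\{Q:Q(B)=1\}$.

A surjection $f:W\to W'$ merges worlds. It induces a map on probability measures, and hence on distributions over them. We write $f_*$ for both.

P2. $Upd(f_*X,B)=f_*Upd(X,f^{-1}(B))$ for every surjection $f:W\to W'$ and every $B\subseteq W'$.

Next, the order of the evidence is irrelevant, evidence that was already certain has no effect, and the measures in $X$ are updated separately.

P3. $Upd(Upd(X,B),C)=Upd(X,B\cap C)$.

P4. $Upd(P,B)=\delta_P$ if $P(B)=1$.

P5. $Upd(X,B)=\int Upd(P,B)\,X(dP)$.

For a randomizing agent, P3 asks only for equality in distribution, and P5 says that her next belief depends only on her current belief and the evidence. One-step sampling satisfies all of these postulates except P3. It is total, but its samples may all miss the second observation.

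Our last postulate differs from Grove and Halpern's sixth, and places no restriction on functions that are not total.

P6. If $Upd$ is total, then $\int\log Q(x)\,Upd(P,B)(dQ)\ge\log P(x)$ for all $x\in B$ with $P(x)>0$.

That is, whichever world is the actual one, learning something true does not lower the agent's expected log score. Conditioning raises the score by $\log(1/P(B))$, so P6 leaves room for noise.

## 4 THE MAIN THEOREM

Let $\psi(s)=\log(1/s_0)/q(s)$ for $s\ne0$, and let $\psi(0)=\infty$.

**Theorem 4.1:** *An update function satisfies P1–P6 if and only if it is an evolution rule. Moreover:*

*(a) $Upd_{a,\kappa,\Xi}$ is total if and only if $\kappa=0$ and $\int\psi\,d\Xi\le a$;*

*(b) distinct triples with $a=1$ give distinct update functions.*

In particular, P1–P5 alone force every function that is not total to be an evolution rule. The total functions satisfying P1–P6 correspond one-to-one, through $\nu=\Xi/q$ and $a=1$, to the measures $\nu$ on $\mathcal S\setminus\{0\}$ with
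$$\int\log(1/s_0)\,\nu(ds)\le1 .$$
For example, an agent may move half of her belief to a sampled world at any rate up to $1/\log 2$ times the culling rate. At a higher rate, her evolution can lose the event $B$ altogether.

The second theorem holds without P6.

**Theorem 4.2:** *Suppose that $Upd$ is total and satisfies P1–P5, and that $P(B)>0$. Then $Upd(P,B)=E\,R_s(P(\cdot|B))$ for a random $s\in\mathcal S$ with $E\,s_0\ge P(B)$. Hence, for $Q$ drawn from $Upd(P,B)$ and every event $A$,*
$$E\,Q(A)=P(A|B),\qquad \operatorname{Var}Q(A)\le(1-P(B))\,P(A|B)\,(1-P(A|B)).$$
*Neither bound can be improved for any value of $P(B)$ in $(0,1)$. Furthermore, there are total functions that satisfy P1–P5 but not P6.*

What would single out Bayes' rule? It is not enough to require that the average measure be updated correctly. It is enough, up to tempering, to require the absence of noise in a single instance.

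**Corollary 4.3:** *Suppose that $Upd$ satisfies P1–P5.*

*(a) We have $\int Q(A)\,Upd(P,B)(dQ)=P(A\cap B)$ for all $P,A,B$ if and only if $Upd$ is an evolution rule with $\kappa=a$. The measure $\Xi$ is unrestricted.*

*(b) Suppose that $Upd(P,B)$ is a nonzero multiple of a point mass for one pair $P,B$ such that $0<P(B)<1$ and $P(\cdot|B)$ is not concentrated on one world. Then $Upd$ is tempered conditioning.*

We now outline the proof of Theorem 4.1. The first step extends van Fraassen's result. It is a form of the representation theorems of Kallenberg [1973] and Kingman [1978].

**Proposition 4.4:** *If $Upd$ satisfies P1, P2, and P4, then there are measures $\mu_b$ on $\mathcal S$, for $0<b\le1$, of weight at most 1 and with $\mu_1=\delta_0$, such that*
$$Upd(P,B)=K_{P(B)}(P(\cdot|B))\quad\text{when }P(B)>0,\qquad\text{where } K_b=\int R_s\,\mu_b(ds).$$

**Proof:** See the appendix. ∎

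Write $w(b)=\mu_b(\mathcal S)$ and $w(0)=0$. Given a bounded Borel function $\varphi$ on $F$, define
$$u(y)=(K_{|y|}\varphi)(y/|y|),\qquad u(0)=0 .$$
Thus $u(y)$ is the integral of $\varphi$ after updating, when the prior restricts to $y$ on $B$. The next lemma contains the consequence of P3 on which everything else rests.

**Lemma 4.5:** *If $Upd$ satisfies P1–P5, then $u=\varphi$ on $F$, and for $0<\beta\le1$,*
$$u(y)=(K_\beta u)(y/\beta)\qquad\text{whenever }|y|\le\beta. \tag{1}$$
*The function $w$ is nondecreasing, and either $Upd$ is total or $w(0+)=0$.*

**Proof:** Add two worlds $*$ and $**$ to $B$, with masses $\beta-|y|$ and $1-\beta$. Updating on $B\cup\{*\}$ and then on $B$ gives (1).

For $0<c\le1$, let $M=s_0c+\sum_i s_i\xi_i$, where the $\xi_i$ are independent Bernoulli variables of mean $c$. Taking $\varphi=1$ in (1) gives
$$w(\beta c)=\int E\,w(M)\,\mu_\beta(ds). \tag{2}$$
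Hence $w(\beta c)\le w(\beta)$. Since $EM=c$, we also have $w(\beta c)\le w(\beta)w(\delta)+c/\delta$ for $0<\delta\le1$. Letting $c$, and then $\beta$ and $\delta$, tend to 0 gives $w(0+)\le w(0+)^2$. ∎

We use the variable $M$ repeatedly. For each $s$,
$$M/c\to s_0\quad\text{in probability as }c\to0, \tag{3}$$
because the first $k$ of the $\xi_i$ vanish with high probability, and the rest contribute $\sum_{i>k}s_i$ to the mean of $M/c$.

The "if" direction of the theorem comes from the uniqueness of evolutions.

**Proposition 4.6:** *Every evolution rule satisfies P1–P6, and parts (a) and (b) of Theorem 4.1 hold.*

**Proof:** See the appendix. ∎

For the other direction, we iterate (1) with $\beta$ close to 1. This amounts to revealing the evidence in pieces, each of which the agent currently considers almost certain. There are two cases, according to whether such pieces have almost no effect.

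**Proposition 4.7:** *Suppose that $Upd$ satisfies P1–P5 and that $\mu_\beta\to\delta_0$ weakly as $\beta\uparrow1$. Let*
$$h(\beta)=\log(1/\beta)+(1-w(\beta))+\int q\,d\mu_\beta ,$$
*and let $(a,\kappa,\Xi)$ be any limit point, as $\beta\uparrow1$, of*
$$\big(\log(1/\beta),\ 1-w(\beta),\ q\mu_\beta\big)\big/h(\beta).$$
*Then $Upd(P,B)\ge Upd_{a,\kappa,\Xi}(P,B)$ as measures. The difference has weight at most $w(0+)\Pr(Y_\tau=0)$.*

**Proposition 4.8:** *Suppose that $Upd$ satisfies P1–P5 and is not total, and that $\mu_{\beta_n}\to\mu\ne\delta_0$ weakly for some sequence $\beta_n\uparrow1$. Then $Upd=Upd_{0,\,1-\mu(\mathcal S),\,q\mu}$.*

Both are proved in the appendix. Note that the limit points in Proposition 4.7 exist by compactness, and satisfy $a+\kappa+\Xi(\mathcal S)=1$.

**Proof of Theorem 4.1:** In view of Proposition 4.6, it remains to show that a function satisfying P1–P6 is an evolution rule. If it is not total, then $w(0+)=0$. By compactness, one of Propositions 4.7 and 4.8 applies and gives the result.

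Suppose that it is total. Apply P6 with $P(B)=\beta$ and $P(x|B)=c$, to get $\int E\log(M/c)\,d\mu_\beta\ge\log\beta$. The positive parts of $\log(M/c)$ are uniformly integrable, since $M/c$ has mean 1. By (3) and Fatou's lemma,
$$\int\log(1/s_0)\,d\mu_\beta\le\log(1/\beta). \tag{4}$$
Since $q(s)\le1-s_0\le\log(1/s_0)$, we have $\mu_\beta\to\delta_0$, so Proposition 4.7 applies, with $\kappa=0$.

The function $\psi$ is lower semicontinuous on $\mathcal S$. Away from 0 this holds because $s_0$ is upper semicontinuous, and at 0 it holds because $\psi(s)\ge1/s_1$. Thus (4) gives $\int\psi\,d\Xi\le a$, and $Upd_{a,0,\Xi}$ is total. Since $Upd$ dominates it and has weight at most 1, the two are equal. ∎

## 5 DISCUSSION

Once measures carry additive weights, representation independence and order independence no longer force conditioning. They do, however, determine the alternatives precisely, among rules satisfying the other postulates. The freedom that remains consists of a discount rate and a neutral resampling mechanism. By Corollary 4.3(a), first-order predictions cannot distinguish Bayes' rule from any of the rules with $\kappa=a$. An argument for Bayes' rule at the second-order level must therefore contain something that excludes noise.

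The results also limit approximate inference. By Theorem 4.2, a total rule satisfying P1–P5 cannot always replace the posterior by a purely sampled measure. This excludes empirical distributions, and also Dirichlet perturbations, which have $s_0=0$ although they never assign probability 0 to a possible event.

One class of rules is not classified here: the total functions that satisfy P1–P5 and violate P6. Theorem 4.2 shows that they exist, and that $\mu_\beta\to\delta_0$ for them. So by Proposition 4.7, each of them dominates an evolution rule, and the excess has exactly the weight of the paths on which the probability of $B$ tends to 0. Our examples restart such paths. It would be interesting to know all the ways in which this can be done.

## A APPENDIX: PROOFS

We use the following standard facts. Theorem numbers refer to Ethier and Kurtz [1986].

- **(F1)** Let $A$ be a densely defined linear operator on $C(T)$ with $A1=0$. Suppose that it satisfies the positive maximum principle and that $\lambda-A$ has dense range for some $\lambda>0$. Then its closure generates a Feller semigroup. Its martingale problem is well posed, also when stopped on leaving an open set (Theorems 4.2.2, 4.4.1, and 4.6.1).
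- **(F2)** Càdlàg solutions of the martingale problems considered here are quasi-left-continuous (Theorem 4.3.12).
- **(F3)** In the setting of (F1), let $V_n$ be Markov operators and let $h_n\to0$. If $(V_nf-f)/h_n\to Af$ uniformly for each $f$ in the domain, then the chains with time step $h_n$ converge in law in the Skorokhod space (Theorems 1.6.5 and 4.2.6). For all but countably many $r$, the time $\tau_r=\inf\{t:|Y_t|\ge r\}$ and the path stopped at $\tau_r$ converge jointly as well [Jacod and Shiryaev 2003, Sections VI.2–VI.3].
- **(F4)** The action of $L$ on polynomials, on simplices of all dimensions, determines $\Xi$. Indeed, it gives the transition rates of the Ξ-coalescent, and these determine $\Xi$ [Schweinsberg 2000].

### A.1 Evolutions

**Proof of Proposition 2.1:** The displacement under $R_s$ has mean 0, covariance $q(s)y_x(1_{x=x'}-y_{x'})$, and fourth moment $O(q(s)^2)$. By Taylor's theorem, $|A_sf|\le C\|f\|_{C^2}$, and $A_sf(y)$ is jointly continuous in $(s,y)$ for $f\in C^3$.

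Let $\chi:[0,1]\to[0,1]$ be smooth and vanish near 1. Let $\Phi_t$ be the flow of the vector field $\chi(|y|)y$, which preserves $T$, and put
$$G^\chi=a\chi(|y|)\,y\cdot\nabla+L.$$
We verify (F1) for $G^\chi$ on $C^3(T)$ using derivative estimates, in the manner of Ethier [1976].

Let $[f]_k$ be the supremum of the absolute values of the $k$th derivatives of $f$ in directions parallel to edges of $T$. The norm $\|f\|=\sum_{k=0}^3[f]_k$ is equivalent to the $C^3$ norm. If $s$ has $n$ positive entries, then, summing over $x_i\in B\cup\{*\}$,
$$R_sf(y)=\sum_{x_1,\dots,x_n}y_{x_1}\cdots y_{x_n}\,f\Big(s_0y+\sum_i s_ie_{x_i}\Big),$$
where $y_*=1-|y|$ and $e_*=0$. An edge derivative acts either on the argument of $f$ or on one factor $y_{x_i}$. In the first case it gives $s_0$ times a derivative of $f$. In the second it gives a difference of values of $f$, which is $s_i$ times an average of a derivative of $f$. Each factor can be differentiated only once. Hence $[R_sf]_k\le(\sum_{i\ge0}s_i)^k[f]_k=[f]_k$.

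Choose finitely supported measures $\Xi_n\to\Xi$, carried by nonzero sequences with finitely many positive entries. Choose $h_n\to0$ with $h_n\int q^{-1}d\Xi_n\le1$. The operators
$$V_nf=\Big(f+h_n\int A_sf\,d\Xi_n\Big)\circ\Phi_{ah_n}$$
are Markov and satisfy $\|V_nf\|\le e^{Ch_n}\|f\|$. Also, $(V_nf-f)/h_n\to G^\chi f$ uniformly. This convergence is uniform over $\|f\|\le1$, because that ball is precompact in $C^2$. In particular, $G^\chi$ satisfies the positive maximum principle.

For $g\in C^3$ and $\lambda>C$, the functions
$$f_n=h_n\sum_{k\ge0}e^{-\lambda(k+1)h_n}V_n^kg$$
are bounded in $\|\cdot\|$ and satisfy $(e^{\lambda h_n}-V_n)f_n=h_ng$. So $(\lambda-G^\chi)f_n\to g$ uniformly, and (F1) applies.

If $\chi=1$ on $[0,r]$, an evolution stopped at $\tau_r$ solves the stopped problem for $G^\chi$. Its law is therefore determined. By (F2),
$$\tau_r\uparrow\tau\quad\text{and}\quad Y_{\tau_r}\to Y_\tau\qquad\text{as }r\uparrow1, \tag{5}$$
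which proves uniqueness.

For existence, take $r_n\uparrow1$. Between $\tau_{r_{n-1}}$ and $\tau_{r_n}$, run the Feller process for a cutoff that equals 1 on $[0,r_n]$. The coordinates are bounded submartingales, so they have limits at $\lim\tau_{r_n}$, where we stop the process. The martingale property follows by bounded convergence, and the construction is measurable in $y$.

Finally, $G|y|=a|y|$ and $Gy_x^2\ge\Xi(\mathcal S)\,y_x(1-y_x)$. So $a\int_0^\tau|Y_t|\,dt$ and $\Xi(\mathcal S)\int_0^\tau Y_t(x)(1-Y_t(x))\,dt$ have finite means. This gives the last claim. ∎

**Proof of Proposition 4.6:** P1, P4, and P5 are immediate.

*P2 and P3.* If a map $\pi$ sums or deletes coordinates, then $G(f\circ\pi)=(Gf)\circ\pi$. Summing coordinates preserves $|y|$, so it takes evolutions to evolutions with the same $\tau$. This proves P2.

For P3, let $D=B\cap C$. We may assume that $D\neq\emptyset$, since otherwise both sides vanish. The process $e^{-a(t\wedge\tau)}Y_t$ is a martingale, so coordinates that start at 0 stay there. Thus updating on $C$ and on $D$ agree for measures concentrated on $B$.

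Let $Y$ be an evolution in $T_B$, and let $\pi:T_B\to T_D$ delete the coordinates outside $D$. Follow $\pi Y$ until $\tau$. If $\tau<\infty$, continue with an evolution in $T_D$ from $\pi Y_\tau$. Before $\tau$ we have $|\pi Y|<1$, so the result is an evolution in $T_D$. The two discount factors multiply.

It remains to compare the two sides on $\{\tau=\infty\}$. If $\kappa>0$, neither receives any weight. If $\kappa=0$, then $Y_\tau$ is a vertex by Proposition 2.1. Both sides then receive a point mass at that vertex if it corresponds to a world of $D$, and nothing otherwise. This proves P3.

*The condition in (a) implies totality and P6.* Suppose that $\kappa=0$ and $\int\psi\,d\Xi\le a$. Then $a>0$ and $\Xi(\{0\})=0$. Let $f(y)=\log(y_x+\epsilon)$ and $t=y_x/(y_x+\epsilon)$. Under $R_s$, the new value of $y_x$ is at least $s_0y_x$, so
$$R_sf-f\ge\log(1-t+ts_0)\ge t\log s_0 .$$
Thus $Gf\ge t(a-\int\psi\,d\Xi)\ge0$. Letting $\epsilon\downarrow0$ gives $E\log Y_\tau(x)\ge\log y_x$. So if $y\ne0$, then $Y_\tau\ne0$ almost surely, and $\tau<\infty$ by Proposition 2.1. The rule is therefore total and satisfies P6.

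*Totality implies the condition in (a).* If $\kappa>0$, the rule is not total, since $\tau>0$ off $F$. Suppose that $\int\psi\,d\Xi>a$. Take $B$ to be a single world, so that $T=[0,1]$, and let $f(m)=m^\theta$ with $0<\theta<1$. By concavity, $A_sf\le0$.

As $m\downarrow0$, we have $A_0f(m)/m^\theta\to-\infty$. For $s\ne0$, (3) and uniform integrability give $A_sf(m)/m^\theta\to-(1-s_0^\theta)/q(s)$. Moreover, $(1-s_0^\theta)/\theta\uparrow\log(1/s_0)$ as $\theta\downarrow0$. By Fatou's lemma, there are $\theta$ and $\delta\in(0,1)$ such that $Gf\le0$ on $(0,\delta]$.

The smooth functions $f_\epsilon(m)=(m+\epsilon)^\theta$ satisfy $Gf_\epsilon\le a$ and $Gf_\epsilon(0)=0$. By Fatou's lemma again, $\limsup_{\epsilon\to0}Gf_\epsilon\le Gf$ on $(0,\delta]$. Applying the martingale property to $f_\epsilon$ and letting $\epsilon\to0$ gives, for an evolution from $b<\delta$,
$$\Pr(\tau_\delta<\infty)\le(b/\delta)^\theta<1.$$
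So the rule is not total. This proves (a), and hence P6 for all evolution rules.

*Part (b).* Let $a=1$ and $\zeta=1-|y|$. Start the evolution at $\beta Z$, where $Z\in F$. Choose $\alpha\in(1,2)$ with $\alpha-(\alpha-1)\Xi(\mathcal S)\ge1/2$. The inequality $(1+t)^\alpha\le1+\alpha t+(\alpha-1)t^2$, valid for $t\ge-1$, gives
$$G(\zeta+\epsilon)^\alpha\le-\tfrac12|y|(\zeta+\epsilon)^{\alpha-1}.$$
Hence
$$E\int_0^\tau\zeta(Y_t)|Y_t|\,dt\le2(1-\beta)^\alpha=o(1-\beta). \tag{6}$$

Let $f$ be a polynomial with $f(0)=0$; every polynomial on $F$ is the restriction of such an $f$. Put $g=(G-\kappa)f$. The operator $L$ preserves polynomials and preserves vanishing on $F$, and every function in its range vanishes at 0. It follows that $(G-\kappa)(f+\zeta g)=\zeta p$ for a polynomial $p$ with $p(0)=0$.

Apply the discounted martingale property to $f+\zeta g$, which equals $f$ on $F$ and vanishes at 0. By (6),
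$$\begin{aligned}K_\beta f(Z)&=f(\beta Z)+(1-\beta)g(\beta Z)+o(1-\beta)\\&=f(Z)+(1-\beta)(Lf-\kappa f)(Z)+o(1-\beta).\end{aligned}$$
So the update function determines $\kappa$ and $L$, and hence $\Xi$ by (F4). ∎

### A.2 From the postulates to an evolution

**Proof of Proposition 4.4:** Fix $b=P(B)<1$. By P1 and P2 we may merge $W\setminus B$ into one world. Then $Upd(P,B)$ is a measure $K(Z)$ on $\Delta(B)$ that depends only on $Z=P(\cdot|B)$, and $K$ commutes with surjections. Its weight $w$ does not depend on $Z$, as we see by merging $B$ into one world.

By P2, $\int Q(A)\,K(Z)(dQ)$ depends only on $Z(A)$. This dependence is nonnegative and additive, so the integral equals $wZ(A)$. Given $Z$ and $Z'$, apply $K$ to an optimal coupling of them on $B\times B$, and project on the two factors. This couples $K(Z)$ and $K(Z')$ with mean total variation distance at most that between $Z$ and $Z'$. So $K$ is continuous.

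Apply $K$ to the uniform measure on $n$ worlds, and let $\mu^n$ be the distribution of the ranked masses of the output. Along a subsequence of the factorials, $\mu^n$ converges to some $\mu$. By P2, the ranked masses are placed on the $n$ worlds in uniformly random order.

Now let $Z$ be positive and rational. For large $n$ in the subsequence, P2 shows that $K(Z)$ is the distribution of $\sum_i s_i\delta_{x_i}$, where $s$ is distributed as $\mu^n$ and the $x_i$ are drawn without replacement from an urn of composition $nZ$. The first $k$ draws are within $k^2/n$, in total variation, of independent draws. With or without replacement, $\sum_{i>k}s_i(\delta_{x_i}-Z)$ has mean square at most $\sum_{i>k}s_i^2\le1/k$.

Letting $n$ and then $k$ tend to infinity gives $K(Z)=\int R_s(Z)\,\mu(ds)$. Continuity extends this to all $Z$. The case $b=1$ is P4. ∎

In the next two proofs, fix $B$ and a continuous function $\varphi:T\to[0,1]$, and define $u$ from its restriction to $F$. Since $w$ is monotone, we can choose a continuous function $\bar w$ with $w\le\bar w\le1$ and $\bar w(0)=w(0+)$. Then $0\le u(y)\le\bar w(|y|)$.

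**Proof of Proposition 4.7:** Let $\beta_n\uparrow1$ be a sequence along which the limit is attained. Put $h_n=h(\beta_n)$, which tends to 0. Fix $y$ with $|y|<r<r'<1$, and a cutoff $\chi$ that equals 1 on $[0,r']$.

Let $Y^n$ be the chain from $y$, with time step $h_n$, that first applies $\Phi_{\log(1/\beta_n)}$ and then the Markov kernel $K_{\beta_n}/w(\beta_n)$. By the joint continuity of $A_sf(y)$, its discrete generator converges to $G^\chi$ on $C^3$. So (F3) applies.

For large $n$, the first half of each step from a point $y'$ with $|y'|<r$ is division by $\beta_n$. By (1), the process $w(\beta_n)^k\,u(Y^n_{kh_n})$, stopped when $|Y^n|\ge r$, is a bounded martingale in $k$. Also, $w(\beta_n)^{t/h_n}\to e^{-\kappa t}$, locally uniformly in $t$.

Since $\mu_\beta\to\delta_0$, the quantity
$$\epsilon(r)=\sup_{|y'|\ge r}|u(y')-\varphi(y')|$$
tends to 0 as $r\uparrow1$. Evaluate the stopped martingale at time $t$ and let $n\to\infty$. For all $r$ and $t$ outside countable sets, we obtain
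$$-\epsilon(r)\le u(y)-E\big[e^{-\kappa\tau_r}\varphi(Y_{\tau_r});\tau_r\le t\big]\le\epsilon(r)+E\big[e^{-\kappa t}\bar w(|Y_t|);\tau_r>t\big].$$

Let $t\to\infty$. If $\kappa>0$, the last term tends to 0. If $\kappa=0$, Proposition 2.1 shows that $Y_t\to0$ on $\{\tau_r=\infty\}$. In both cases, its limit is at most $w(0+)\Pr(Y_\tau=0)$.

Finally, let $r\uparrow1$. By (5), the events $\{\tau_r<\infty\}$ decrease to $\{Y_\tau\in F\}$, and
$$0\le u(y)-E\big[e^{-\kappa\tau}\varphi(Y_\tau);Y_\tau\in F\big]\le w(0+)\Pr(Y_\tau=0).$$
Since $\varphi$ was arbitrary, the result follows. ∎

**Proof of Proposition 4.8:** Write $K=\int R_s\,d\mu$ and $\kappa=1-\mu(\mathcal S)=1-w(1-)$. The evolution in question is a jump process with $L-\kappa=K-I$. The difficulty is that $u$ need not be continuous at $F$. We must show that the probability of landing exactly on $F$ passes to the limit.

Let $N(s)$ be the number of positive entries of $s$ if $s_0=0$, and let $N(s)=\infty$ otherwise. For $0\le t<1$, put
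$$p_c(t)=\int t^{N(s)}\,d\mu_c,\qquad p(t)=\int t^{N(s)}\,d\mu .$$
For $y\notin F$, these give the weight of $F$ under $K_c(y)$ and $K(y)$, with $t=|y|$. They are continuous and nondecreasing in $t$. We claim that for $c,t\in(0,1)$,
$$p_c(t)\ge p(t)-\big(\mu(\mathcal S)-w(c)\big). \tag{7}$$

To prove this, consider the event $\{1,2\}$ and the point $y=(tc,(1-t)c)$. Let $u_j$ correspond to the function $Q\mapsto\min(1,jQ(2))$. By Jensen's inequality,
$$u_j(y')\le\bar w(|y'|)\min(1,\,jy'_2/|y'|).$$
The right side is continuous on $T$, because $\bar w(0)=0$, and it is at most $1_{\{y'_2>0\}}$. Using (1) with $\beta=\beta_n$ and passing to the limit gives
$$u_j(y)\le\mu(\mathcal S)-p(1-y_2)\le\mu(\mathcal S)-p(t).$$
As $j\to\infty$, the left side increases to $w(c)-p_c(t)$. This proves (7).

Return to the given $B$, and let $y_n\to y\notin F$. The measures $K_{\beta_n}(y_n/\beta_n)$ converge weakly to $K(y)$. By (7), the lower limit of the weights that they give to the closed set $F$ is at least $K(y)(F)$. So their restrictions to $F$ and to $T\setminus F$ converge separately.

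We finish by comparing semicontinuous envelopes, as in Barles and Perthame [1987]. Let $u^+$ and $u^-$ equal $\varphi$ on $F$, and equal the upper and lower semicontinuous envelopes of $u$ on $T\setminus F$. Choose $y_n\to y$ with $u(y_n)\to u^\pm(y)$, and apply (1) with $\beta=\beta_n$. This gives
$$u^+\le Ku^+\quad\text{and}\quad u^-\ge Ku^-\qquad\text{on }T\setminus F.$$
So $e^{-\kappa(t\wedge\tau)}u^+(Y_t)$ is a bounded submartingale, and the same expression with $u^-$ is a bounded supermartingale.

Both converge to $e^{-\kappa\tau}\varphi(Y_\tau)1_{\{Y_\tau\in F\}}$. This is clear unless $\kappa=0$ and $\tau=\infty$, and in that case $Y_t$ tends to a vertex. At the vertex 0, $u$ tends to 0, since $w(0+)=0$. At a vertex $e_x\in F$, $u$ tends to $\varphi(e_x)$, since $w(1-)=1$ and $R_s$ preserves means. Therefore
$$u^+(y)\le E\big[e^{-\kappa\tau}\varphi(Y_\tau);Y_\tau\in F\big]\le u^-(y).$$
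Since $u^-\le u\le u^+$, we are done. ∎

### A.3 The bound on the noise

Let $\eta(b)=\int(1-q)\,d\mu_b$ and $\eta(0)=0$. With $M$ as in (2), put
$$H=1-\sum_i\xi_is_i^2/M^2,$$
and $H=0$ if $M=0$. For $B=\{1,2\}$ and $\varphi(Q)=4Q(1)Q(2)$, we have $u(y)=4\eta(|y|)y_1y_2/|y|^2$. Applying (1) at $y=(\beta c/2,\beta c/2)$ gives
$$\eta(\beta c)=\int E[H\eta(M)]\,\mu_\beta(ds). \tag{8}$$
Note that $0\le H\le1$ and $E[HM^2]=c^2(1-q(s))$. Since $EM=c$, Hölder's inequality gives
$$E[HM^\alpha]\le c^\alpha\qquad(1\le\alpha\le2). \tag{9}$$

**Proof of the bounds in Theorem 4.2:** It suffices to show that $\int s_0\,d\mu_\beta\ge\beta$ for all $\beta$. The variance bound then follows from $q\le1-s_0$.

Suppose that this fails for some $\beta<1$. Choose $0<\theta<1<\alpha<2$ with $\int s_0^\theta\,d\mu_\beta<\beta^\theta$ and $\int s_0^\alpha\,d\mu_\beta<\beta^\alpha$. Draw $s$ from $\mu_\beta$. As $c\to0$, the variables $(M/c)^\theta$ and $H(M/c)^\alpha$ are uniformly integrable, by the moment identities above. By (3), there is a $\delta\in(0,\beta)$ such that, for $0<m\le\delta$ and $c=m/\beta$,
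$$E\,M^\theta\le m^\theta,\qquad E[HM^\alpha]\le m^\alpha. \tag{10}$$

Start a chain at $m_0=m\le\delta$. Let $(m_{k+1},H_{k+1})$ be distributed as $(M,H)$ with $c=m_k/\beta$, and stop at the first time $\rho$ at which $m_\rho>\delta$. By totality and (2), the chain stays positive. Each step multiplies its conditional mean by $1/\beta$. Since it is bounded, it tends to 0 on $\{\rho=\infty\}$, and $\Pr(\rho<\infty)\ge m$. By (10),
$$\Pr(\rho<\infty)\le(m/\delta)^\theta,\qquad E[H_1\cdots H_\rho;\rho<\infty]\le(m/\delta)^\alpha .$$

Put $\eta^*=\limsup_{b\downarrow0}\eta(b)$. Iterating (8) along the chain gives
$$\eta(m)\le(m/\delta)^\alpha+\eta^*(1-m).$$
This also holds trivially for $m>\delta$.

Now use (8) in the opposite regime, with $c$ fixed and the first observation very unlikely. For $b<c$, apply (8) with $b/c$ in place of $\beta$. The last inequality and (9) give
$$\eta(b)\le(c/\delta)^\alpha+\eta^*(1-c).$$
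Letting $b\to0$ yields $c\,\eta^*\le(c/\delta)^\alpha$. Since $c$ can be arbitrarily small, $\eta^*=0$.

Finally, take $B=\{1,2\}$ and $y=(m/2,m/2)$ with $m<\delta$. Let $u_j$ correspond to $Q\mapsto\min(1,jQ(1)Q(2))$. Then $u_j(y')\le j\eta(|y'|)$, which tends to 0 with $|y'|$. Iterate (1) from $y$, stopping when the total mass exceeds $\delta$. The total mass follows the chain above, so for every $j$,
$$u_j(y)\le\Pr(\rho<\infty)\le(m/\delta)^\theta<1 .$$
Thus the update gives one of the two worlds probability 0 with positive weight. A further update on that world loses weight, which contradicts P3 and totality. ∎

**Proof of the remaining claims in Theorem 4.2:** Fix $\gamma\in(0,1)$, and let $R=R_{(\gamma,0,0,\dots)}$ and $G=y\cdot\nabla+R-I$. We restart the evolution for $G$ whenever it comes close to 0. The idea comes from recurrent extensions of self-similar processes [Fitzsimmons 2006; Rivero 2007], but we need no results from that theory.

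Between jumps, $y$ grows like $e^t$. Call a jump a *hit* if the sampled world is in $B$. Hits occur at rate $|y|$, and the other jumps replace $y$ by $(1-\gamma)y$. Given $\epsilon<\gamma$, modify the process so that whenever $|y|$ falls below $\epsilon$, it is *pushed* along its ray back to $|y|=\epsilon$. The modified process reaches $F$ in a time of finite mean.

For Borel $\varphi$ with $|\varphi|\le1$, let $u_\epsilon(y)=E\varphi(Y_\tau)$ when $|y|\ge\epsilon$. Extend $u_\epsilon$ to $0<|y|<\epsilon$ so that it is constant along rays there. We need two estimates.

First, let $\Pi$ be the total increase in $|y|$ due to pushes. Choose $\alpha<1$ with $\alpha\ge1-(1-\gamma)^\alpha$, so that $G|y|^\alpha\ge0$. A push of size $d$ increases $|y|^\alpha$ by at least $\alpha\epsilon^{\alpha-1}d$. Hence
$$E\,\Pi\le\epsilon^{1-\alpha}/\alpha. \tag{11}$$

Second, let $\epsilon\le b<b'\le1$ and $Z\in F$. Run the process from $bZ$ until it has a hit or reaches $b'Z$. Until then it stays on its ray. Disregarding the hit, its mass has drift at least $(1-\gamma)|y|$, so the expected integral of $|Y_t|$ is at most $(b'-b)/(1-\gamma)$. That expected integral is the probability of a hit. Therefore $u_\epsilon$ is Lipschitz along rays, with constant $2/(1-\gamma)$.

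Call a bounded Borel function $v$ on $T\setminus\{0\}$ a *solution* if it is uniformly Lipschitz along rays and $Gv=0$ almost everywhere on each ray. Conditioning on the first jump shows that $u_\epsilon$ satisfies this equation for $|y|\ge\epsilon$. If $v$ has Lipschitz constant $\Lambda$ and satisfies the equation for $|y|\ge\epsilon$, Dynkin's formula for the modified process gives
$$|v(y)-E\,v(Y_\tau)|\le\Lambda\,E\,\Pi\qquad(|y|\ge\epsilon).$$

Take $v=u_{\epsilon'}$ with $\epsilon'<\epsilon$. By (11), the functions $u_\epsilon$ converge as $\epsilon\to0$, uniformly in $y$ and $\varphi$. The limit therefore defines a probability kernel, and hence a total update function. It is a solution, as we see by integrating the equation along rays. By the same inequality, it is the only solution equal to $\varphi$ on $F$.

P1, P4, and P5 are clear, and zero coordinates stay zero. Composing a solution with a map that sums coordinates gives a solution, which proves P2. Now let $D\subseteq B$ and let $v$ be a solution on $T_D$, extended by $v(0)=0$. Then $y\mapsto v(y|_D)$ is a solution on $T_B$, because jumps preserve both $\{y|_D=0\}$ and its complement. Uniqueness now gives P3.

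To compute the noise, start at $(b/2,b/2)$ and take $\varphi(Q)=4Q(1)Q(2)$. At the first hit, or at $\tau$ if that comes sooner, the mass is at least $\gamma$. Since $G|y|=|y|$ and hits occur at rate $|y|$, the probability of a hit is at least $\gamma-b-E\Pi$. Just after a hit, $\varphi(Y/|Y|)\le4(1-\gamma)$. Moreover, $Y/|Y|$ is a martingale and $\varphi$ is concave. Letting $\epsilon\to0$, we obtain $\eta(b)\le b+5(1-\gamma)$, that is,
$$1-\int s_0\,d\mu_b\ \ge\ \int q\,d\mu_b\ \ge\ 1-b-5(1-\gamma).$$
Letting $\gamma\uparrow1$ shows that both bounds are sharp.

Finally, $q(s)\le(1-s_0)^2\le\frac23\log(1/s_0)$. So by (4), P6 would imply $\int q\,d\mu_b\le\frac23\log(1/b)$. For $b=0.9$ and $\gamma>0.995$, this contradicts the last display. ∎

**Proof of Corollary 4.3:** By Proposition 4.4, the condition in (a) says that $w(b)=b$ for all $b$. Such a function is not total, so it is an evolution rule. If $a=0$ and $\Xi=0$, it is constraining, and $w(b)=0$ for $b<1$. Otherwise, the martingale $e^{-a(t\wedge\tau)}|Y_t|$ and Proposition 2.1 give
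$$b=E[e^{-a\tau};Y_\tau\in F].$$
Compare this with $w(b)=E[e^{-\kappa\tau};Y_\tau\in F]$. For $0<b<1$ we have $\tau>0$, and if $a>0$ then $\tau<\infty$ on $\{Y_\tau\in F\}$. So the two are equal exactly when $\kappa=a$.

For (b), let $b=P(B)$. The variance formula for $R_s$ shows that $\mu_b=w(b)\delta_0$, with $w(b)>0$. Let $b<\beta<1$ and $c=b/\beta$. By (2) and (8),
$$0=w(b)-\eta(b)\ge\int E[(1-H)w(M)]\,d\mu_\beta .$$
If $s\ne0$, then with positive probability $\xi_1=1$ and $M\ge c$. In that case $H<1$ and $w(M)\ge w(b)>0$. So $\mu_\beta=w(\beta)\delta_0$.

By (1), we now have $K_{\beta c}=w(\beta)K_c$ for all $\beta\in(b,1]$ and all $c\in(0,1]$. Every number in $(0,1]$ is a product of such $\beta$. Hence each $K_c$ is $w(c)$ times the identity, and $w$ is positive, nondecreasing, and multiplicative. Thus $w(c)=c^\kappa$ for some $\kappa\ge0$. ∎
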